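\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dynamic Data Pricing on Networks: Exact Stackelberg Equilibria\\ and the Cost of Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}
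\maketitle

\begin{abstract}
This paper concerns the data market of Bo, Yang and Wang, in which a buyer, a broker and $n$ sellers move in turn. Those authors obtain an approximate Stackelberg equilibrium under two concavity conditions and two determinant conditions. We show that their game has a unique \emph{exact} open-loop equilibrium for every $n$ and every horizon $T$, without any of the four conditions. The result extends to heterogeneous sellers on an arbitrary weighted directed network if the broker's manufacturing cost reaches an explicit threshold. For identical sellers and unrestricted prices, directed rings show that this threshold cannot be lowered. We then require each seller to use only the common noise and her own noise. In the original market, the two leaders can still act exactly optimally, and the least possible Nash error of the sellers is $C_1\log\cosh(C_2T/\sqrt n)+O(T/n)$, uniformly in $n$ and $T$, with explicit $C_1,C_2$. For large $n$ and $T\gg\sqrt n$, the mean field strategies miss this optimum by an unbounded factor.

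\medskip
\noindent\textbf{Keywords}: Stackelberg game, network game, data market, decentralized strategy.
\end{abstract}

\section{Introduction}

A data product is often assembled by a broker from the datasets of many sellers. Its quality changes as the sellers react to prices and to one another. \cite{BYW25} model this by a stochastic differential game with three levels: a buyer posts a price process, a broker replies with another, and $n$ identical sellers adjust qualities that revert to the market average. Their main result is that strategies derived from the mean field limit form an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium. The errors of the broker and the buyer are $O(n^{-1/2})$. The error of the sellers is stated as $O(n^{-1})$, and the estimates in its proof give $O(n^{-1/2})$. The result assumes the concavity conditions $2\kappa\ge a^2$ and $2\rho\ge\nu^2$, together with two determinant conditions that ensure the solvability of nonsymmetric Riccati equations. All constants depend on the horizon.

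Solvability conditions are common in this subject, since open-loop linear-quadratic (LQ) games can have no equilibrium or many (\cite{E82}). \cite{FJL01} study open-loop Stackelberg games by Hilbert space methods, which we also use. \cite{Y02} treats the stochastic LQ case, and \cite{KS22} treat three levels with one player on each. For many followers, \cite{CS26} construct approximate equilibria from a graphon limit, and \cite{BLWZ26} obtain an $(\epsilon,0)$-Stackelberg equilibrium in a two-level model of emissions. Without leaders, \cite{HY21} obtain decentralized $O(1/n)$-Nash equilibria on a fixed horizon. \cite{WZFL22} find exact equilibria against decentralized deviations when certain Riccati equations are solvable. \cite{YGH24} show, in discrete time, that mean field approximations can deteriorate as the horizon grows.

For finite games on graphs, results on arbitrary horizons often rest on symmetry. Examples are the directed chains of \cite{FFI20} and the transitive graphs of \cite{LS22}. \cite{HLZ24}, whose dynamics are the closest to ours, study Markovian equilibria on vertex-transitive graphs and, under a smallness condition, on general undirected graphs. \cite{R26} obtains long-time and large-population limits under displacement monotonicity. In these works the players also interact through their costs, so their games are not special cases of ours.

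In this paper we solve the finite game directly, and we allow heterogeneous sellers on any weighted directed network. There are three contributions.

First, the sellers' game always has a unique open-loop Nash equilibrium (Proposition~\ref{prop:nash}). The three-level game has a unique $(0,0,0)$-Stackelberg equilibrium if $2\kappa\ge n^{-1}\sum_ia_i^2$, or if the market satisfies a reversibility condition (Theorem~\ref{thm:exact}). The market of \cite{BYW25} always satisfies the latter, so all four of their conditions and all three errors disappear. The key step is a contraction whose factor does not depend on the horizon, and depends on the network only through each seller's total reversion rate.

Second, the threshold on $\kappa$ is sharp. For identical sellers with $2\kappa<a^2$ and unrestricted prices, there are directed rings and horizons with no approximate equilibrium of any finite accuracy (Theorem~\ref{thm:ring}).

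Third, we study the decentralized strategies used by \cite{BYW25}, which depend only on the common noise and the seller's own noise. Under either condition above we construct an $(\epsilon_1,0,0)$-equilibrium in this class (Theorem~\ref{thm:dec}). In the original market, the least possible $\epsilon_1$ is
\[
\frac{c\sigma^2}{\beta^2}\log\cosh\left(\frac{\alpha\gamma}{\alpha^2+\gamma}\,\frac{T}{\sqrt n}\right)+O\left(\frac Tn\right),\qquad \gamma=\frac{b\beta^2}{2c},
\]
uniformly in $n$ and $T$ (Theorem~\ref{thm:law}). For large $n$ and $T$ this has order $\min\{T^2/n,\,T/\sqrt n\}$, while the error of the mean field strategies has order at least $T^2/n$.

Section~\ref{sec:model} sets up the market. Sections~\ref{sec:followers} and~\ref{sec:leaders} solve the game by backward induction. Section~\ref{sec:dec} treats decentralized strategies, and Appendix~\ref{sec:app} contains one deterministic estimate.

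\section{The Model and Problem Formulation}\label{sec:model}

Fix $T>0$ and $n\ge2$. Let $(W^0,\ldots,W^n)$ be a standard Brownian motion with respect to a filtration $\mathbb F$ satisfying the usual conditions. Let $\HH$ be the Hilbert space of real $\mathbb F$-progressive square-integrable processes, with
\[
\ip xy=\E\int_0^Tx_ty_t\,dt,\qquad \|x\|^2=\ip xx.
\]
Let $\HH_0$ be the subspace of processes adapted to the augmented filtration of $W^0$.

The buyer chooses a price $r\in\HH_0$, and the broker chooses a price $p\in\HH_0$. These are $p^{\rm bu}$ and $p^{\rm br}$ in \cite{BYW25}. Seller $i$ chooses an effort $\tau^i\in\HH$, and her quality follows
\begin{equation}\label{eq:Q}
dQ^i_t=\Big[\sum_{j}\alpha_{ij}(Q^j_t-Q^i_t)+\beta_i\tau^i_t\Big]dt+\sigma_i\,dW^i_t+\sigma_{0,i}\,dW^0_t,\qquad Q_0^i=q_i.
\end{equation}
The weights $\alpha_{ij}\ge0$ are arbitrary, with $\alpha_{ii}=0$. The sellers, the broker and the buyer maximize, respectively,
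\begin{align}
J_i^F(p,\btau)&=a_i\ip p{Q^i}-\frac{b_i}2\|Q^i\|^2-c_i\|\tau^i\|^2,\label{eq:JF}\\
J^S(r,p,\btau)&=\frac1n\sum_{i}\Big(\ip{\nu r-a_ip}{Q^i}-\kappa\|Q^i\|^2\Big)-\frac12\|p\|^2,\label{eq:JS}\\
J^L(r,\btau)&=\frac1n\sum_{i}\Big(\ip{\lambda-\nu r}{Q^i}-\rho\|Q^i\|^2\Big)-\frac12\|r\|^2.\label{eq:JL}
\end{align}
The constants $a_i,b_i,c_i,\beta_i,\kappa,\nu,\lambda,\rho$ are positive, and $\sigma_i,\sigma_{0,i},q_i$ are real. We write
\[
\alpha_i=\sum_j\alpha_{ij},\qquad k_i=\frac{\beta_i^2}{2c_i},\qquad \gamma_i=k_ib_i,\qquad u^i=\beta_i\tau^i.
\]
For identical sellers we drop the index from $a_i,b_i,c_i,\beta_i,\sigma_i,k_i,\gamma_i$. The model of \cite{BYW25} has identical sellers and $\alpha_{ij}=\alpha/n$ for $i\ne j$, with $\alpha>0$. We call it the \emph{uniform market}. We use their equilibrium concept.

\begin{definition}[$(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium]\label{def:eq}
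A price $r^*\in\HH_0$ and maps $p^*:\HH_0\to\HH_0$ and $\btau^*:\HH_0\to\HH^n$ form an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium if:
\begin{itemize}
\item[(i)] $\cR_i(p,\btau^*(p))\le\epsilon_1$ for all $i$ and $p$, where
\[
\cR_i(p,\btau):=\sup_{\tilde\tau\in\HH}J_i^F\big(p,(\tilde\tau,\btau^{-i})\big)-J_i^F(p,\btau);
\]
\item[(ii)] for every $r$, the price $p^*(r)$ maximizes $p\mapsto J^S(r,p,\btau^*(p))$ up to $\epsilon_2$;
\item[(iii)] $r^*$ maximizes $r\mapsto J^L(r,\btau^*(p^*(r)))$ up to $\epsilon_3$.
\end{itemize}
The equilibrium is \emph{exact} if all three errors vanish. A profile $\btau$ is \emph{decentralized} if each $\tau^i$ is adapted to the augmented filtration of $(W^0,W^i)$. The equilibrium is decentralized if every $\btau^*(p)$ is.
\end{definition}

Deviations are open-loop: the other sellers keep their effort processes. \cite{BYW25} confine both prices to a ball of $\HH_0$ of unspecified radius and treat this constraint as inactive. We allow all of $\HH_0$, and Remark~\ref{rem:ball} covers large balls.

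We now fix some operator notation. For a continuous function $f$, the convolution $(f*x)_t=\int_0^tf(t-s)x_s\,ds$ has norm at most $\int_0^T|f|$ on $\HH$. Its adjoint sends $x$ to $\E[\int_t^Tf(s-t)x_s\,ds\,|\,\mathcal F_t]$. Convolutions commute with one another. They and their adjoints preserve $\HH_0$, so they commute with the orthogonal projection $\Pi_0$ onto $\HH_0$.

For $\eta\ge0$, let $K_\eta$ be convolution with $e^{-\eta t}$. Put $\DD=K_0\HH$, and write $\dot x=u$ when $x=K_0u$. We will repeatedly use
\begin{equation}\label{eq:acc}
\ip u{K_0u}=\tfrac12\E|(K_0u)_T|^2\ge0.
\end{equation}

\section{Network Game Problem for Followers}\label{sec:followers}

Let $\cA$ be the matrix with off-diagonal entries $\alpha_{ij}$ and diagonal entries $-\alpha_i$. It generates a Markov chain with transition probabilities $P_{ij}(t)=(e^{t\cA})_{ij}$. Let $G_{ij}$ be convolution with $P_{ij}$, and put $G_i=G_{ii}$. If $Q^\circ$ solves \eqref{eq:Q} with zero effort, then
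\begin{equation}\label{eq:Qlin}
Q^i=Q^{\circ,i}+\sum_jG_{ij}u^j.
\end{equation}

\subsection{The response of a single seller}

Up to a term depending only on $p$, the payoff $J_i^F$ equals $-\frac{b_i}2(\|Q^i-a_ip/b_i\|^2+\gamma_i^{-1}\|u^i\|^2)$. Therefore
\begin{equation}\label{eq:regret}
\cR_i(p,\btau)=\frac{b_i}2\,\Phi_i\Big(Q^i-\frac{a_i}{b_i}p,\ u^i\Big),
\end{equation}
where
\begin{align}
\Phi_i(x,u)&:=\|x\|^2+\gamma_i^{-1}\|u\|^2-\inf_{\tilde u}\Big\{\|x+G_i\tilde u\|^2+\gamma_i^{-1}\|u+\tilde u\|^2\Big\}\label{eq:Phi}\\
&\phantom{:}=\big\langle\xi,(G_i^*G_i+\gamma_i^{-1}I)^{-1}\xi\big\rangle,\qquad \xi=G_i^*x+\gamma_i^{-1}u.\label{eq:Phi2}
\end{align}
In particular, a profile is a Nash equilibrium if and only if
\begin{equation}\label{eq:foc}
u^i=k_iG_i^*(a_ip-b_iQ^i),\qquad i=1,\ldots,n.
\end{equation}

The operator $G_i$ accounts for all the routes by which the effort of seller $i$ returns to her. The next lemma describes it. It is an operator form of the classical renewal equation for $P_{ii}$ (see \cite{K72}), and its last inequality is a quantitative form of the positive definiteness of $P_{ii}$ found by \cite{K59}.

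\begin{lemma}\label{lem:renewal}
There is a continuous $f_i\ge0$ with $\int_0^\infty f_i\le\alpha_i$ such that the operator $D_ix:=\alpha_ix-f_i*x$ satisfies
\begin{equation}\label{eq:renewal}
(I+K_0D_i)G_i=K_0.
\end{equation}
Moreover, let $e\in\HH$, $y=G_i^*e$ and $w=D_i^*y$. Then
\begin{equation}\label{eq:yw}
y=K_0^*(e-w),\qquad \|w\|^2\le2\alpha_i\ip ey.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cA^{(i)}$ be $\cA$ with row and column $i$ deleted. For $j\ne i$, put
\begin{equation}\label{eq:phi}
\phi_{ji}(t)=\sum_{l\ne i}\big(e^{t\cA^{(i)}}\big)_{jl}\,\alpha_{li}\ge0,\qquad f_i=\sum_{j\ne i}\alpha_{ij}\phi_{ji}.
\end{equation}
Since $(\alpha_{li})_{l\ne i}=-\cA^{(i)}\mathbf 1$, we have $\int_0^t\phi_{ji}=1-(e^{t\cA^{(i)}}\mathbf 1)_j\le1$. Hence $\int_0^\infty f_i\le\alpha_i$.

The processes $x^j=G_{ji}u$ start at zero and solve $\dot x^j=(\cA x)^j+1_{\{j=i\}}u$. The equations with $j\ne i$ give $x^j=\phi_{ji}*x^i$. The remaining equation becomes $\dot x^i+D_ix^i=u$, which is \eqref{eq:renewal}.

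Convolutions commute, so the adjoint of \eqref{eq:renewal} gives $y=K_0^*(e-w)$. Then $\ip{e-w}y\ge0$ by \eqref{eq:acc}. Convolution with $f_i$ has norm at most $\alpha_i$, so $\|\alpha_iy-w\|\le\alpha_i\|y\|$. Squaring yields $\|w\|^2\le2\alpha_i\ip wy\le2\alpha_i\ip ey$.
\end{proof}

The following estimate is the basis of our results.

\begin{lemma}\label{lem:key}
For any $\gamma>0$, the map $\cL_i^\gamma x:=\dot x+\alpha_ix+\gamma G_i^*x$ is a bijection from $\DD$ onto $\HH$, and
\begin{equation}\label{eq:key}
\|\cL_i^\gamma x\|^2\ge(\alpha_i^2+\gamma)\|x\|^2,\qquad x\in\DD.
\end{equation}
\end{lemma}

\begin{proof}
Put $y=G_i^*x$, $w=D_i^*y$ and $v=\dot x+\gamma y$. By \eqref{eq:yw}, $\ip{\dot x}y=\ip x{x-w}$. Thus
\[
\|x\|^2=\ip vy-\gamma\|y\|^2+\ip xw\le\frac{\|v\|^2}{4\gamma}+\frac12\|x\|^2+\frac12\|w\|^2.
\]
Using the inequality in \eqref{eq:yw}, and then $\ip x{\dot x}\ge0$, we get
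\[
\gamma\|x\|^2\le\tfrac12\|v\|^2+2\alpha_i\gamma\ip xy\le\|v\|^2+2\alpha_i\ip xv.
\]
Adding $\alpha_i^2\|x\|^2$ to both sides proves \eqref{eq:key}, because $\cL_i^\gamma x=v+\alpha_ix$.

It remains to prove surjectivity. If $\alpha_i=0$, then $G_i=K_0$, and $\cL_i^\gamma K_0=I+\gamma K_0^*K_0$ is invertible. If $\alpha_i>0$, then $\cL_i^0$ has inverse $K_{\alpha_i}$. Whenever $\cL_i^{\gamma'}$ is bijective for some $\gamma'\ge0$, its inverse has norm at most $1/\alpha_i$ on $\HH$. A Neumann series then shows that $\cL_i^{\gamma''}$ is bijective for $0\le\gamma''-\gamma'<\alpha_i/\|G_i\|$. Finitely many steps reach $\gamma$.
\end{proof}

\subsection{Exact Nash equilibrium}

\begin{lemma}\label{lem:system}
For any positive $\gamma_1,\ldots,\gamma_n$ and any $g\in\HH^n$, the system
\begin{equation}\label{eq:system}
\cL_i^{\gamma_i}x^i=\sum_j\alpha_{ij}x^j+g^i,\qquad i=1,\ldots,n,
\end{equation}
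has a unique solution in $\DD^n$. With $\theta_*:=\max_i\alpha_i(\alpha_i^2+\gamma_i)^{-1/2}<1$, it satisfies
\[
\max_i\|x^i\|\le\frac1{1-\theta_*}\max_i\frac{\|g^i\|}{\sqrt{\alpha_i^2+\gamma_i}}.
\]
\end{lemma}

\begin{proof}
Give $\HH^n$ the norm $\max_i\|x^i\|$. By Lemma~\ref{lem:key}, the map
\[
x\mapsto\Big((\cL_i^{\gamma_i})^{-1}\Big(\sum_j\alpha_{ij}x^j+g^i\Big)\Big)_{i\le n}
\]
is a contraction with factor $\theta_*$. Both claims follow.
\end{proof}

\begin{proposition}[Nash equilibrium for $n$ sellers]\label{prop:nash}
For every network, every horizon and every $p\in\HH_0$, the sellers' game has a unique Nash equilibrium $\btau^*(p)$. Its qualities are
\[
Q^{*,i}(p)=Q^{*,i}(0)+S_ip,
\]
where $S_i:\HH_0\to\HH_0$ is bounded and linear, and $(S_ip)_i$ solves \eqref{eq:system} with $g^i=k_ia_iG_i^*p$.
\end{proposition}

\begin{proof}
Put $x=Q-Q^\circ$. The relation $u=\dot x-\cA x$ is a bijection between $x\in\DD^n$ and $u\in\HH^n$. It turns \eqref{eq:foc} into \eqref{eq:system} with $g^i=k_iG_i^*(a_ip-b_iQ^{\circ,i})$, so Lemma~\ref{lem:system} applies. Applying $\Pi_0$ to the system for $(S_ip)_i$ and using uniqueness gives $S_ip\in\HH_0$.
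\end{proof}

\section{Optimal Pricing Problem for Leaders}\label{sec:leaders}

We consider two alternative conditions:
\begin{itemize}
\item[(A)] $2\kappa\ge\mathfrak a:=\frac1n\sum_ia_i^2$.
\item[(B)] The ratio $a_i/b_i$ does not depend on $i$, and $a_i\alpha_{ij}=a_j\alpha_{ji}$ for all $i,j$.
\end{itemize}
Condition (A) does not involve the network. Condition (B) does not involve $\kappa$. It holds on every undirected network whose sellers share $a$ and $b$, and in particular in every uniform market.

\subsection{Pricing problem for the sub-leader}

Put $\bar S=\frac1n\sum_iS_i$ and $m_i=\Pi_0Q^{*,i}(0)$. Expanding \eqref{eq:JS} gives
\begin{equation}\label{eq:JSquad}
J^S(r,p,\btau^*(p))=J^S(r,0,\btau^*(0))+\ip{\nu\bar S^*r-l^S}p-\tfrac12\ip{H^Sp}p,
\end{equation}
where
\[
H^S=I+\frac1n\sum_i\big(a_i(S_i+S_i^*)+2\kappa S_i^*S_i\big),\qquad l^S=\frac1n\sum_i(a_iI+2\kappa S_i^*)m_i.
\]

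\begin{lemma}\label{lem:broker}
Under {\rm(A)} or {\rm(B)}, there is $\varepsilon>0$ such that $H^S\ge\varepsilon I$. Hence the broker has the unique best response
\begin{equation}\label{eq:pstar}
p^*(r)=(H^S)^{-1}(\nu\bar S^*r-l^S).
\end{equation}
\end{lemma}

\begin{proof}
Fix $p$ and write $x^i=S_ip$.

Assume (A), and put $e^i=a_ip+\mathfrak ax^i$. Then
\[
\ip{H^Sp}p\ge\|p\|^2+\frac2n\sum_ia_i\ip p{x^i}+\frac{\mathfrak a}n\sum_i\|x^i\|^2=\frac1{n\mathfrak a}\sum_i\|e^i\|^2.
\]
The vector $x$ also solves \eqref{eq:system} with $\gamma_i$ replaced by $\gamma_i+k_i\mathfrak a$ and with $g^i=k_iG_i^*e^i$. Lemma~\ref{lem:system} gives $\max_i\|x^i\|\le C\max_i\|e^i\|$, with $C$ independent of $p$. Hence $a_1\|p\|\le(1+\mathfrak aC)\max_i\|e^i\|$, which proves the claim.

Assume (B), and put $\chi=a_i/b_i$ and $d^i=\chi p-x^i$. Since $\cA\mathbf 1=0$, the system for $x$ reads $\dot x^i=-(\cA d)^i+\gamma_iG_i^*d^i$. Therefore
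\begin{equation}\label{eq:passive}
\sum_ia_i\ip{d^i}{x^i}=\sum_{i,j}(-a_i\cA_{ij})\ip{d^i}{K_0d^j}+\sum_ia_i\gamma_i\ip{K_0^*d^i}{G_i^*d^i}.
\end{equation}
The matrix $(-a_i\cA_{ij})$ is the Laplacian of an undirected weighted graph, so it is symmetric and positive semidefinite. Diagonalizing it and using \eqref{eq:acc} shows that the first sum on the right is nonnegative.

Conjugation by $\mathrm{diag}(\sqrt{a_i})$ makes $\cA$ symmetric and negative semidefinite, and leaves each $P_{ii}$ unchanged. Thus $G_i$ is a convex combination of operators $K_\eta$ with $\eta\ge0$. For $y=K_\eta^*d^i$, the identity $K_0=K_\eta+\eta K_\eta K_0$ gives
\[
\ip{K_0^*d^i}{K_\eta^*d^i}=\|y\|^2+\eta\ip{K_0^*y}y\ge0.
\]
So the second sum in \eqref{eq:passive} is also nonnegative. It follows that $\chi\sum_ia_i\ip p{x^i}\ge\sum_ia_i\|x^i\|^2\ge0$, and hence $H^S\ge I$.
\end{proof}

\subsection{Pricing problem for the leader}

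The buyer needs no further condition. The reason is the classical law of supply: an optimizing broker delivers more when offered more. Define
\[
\Gamma_i=S_i(H^S)^{-1}\bar S^*,\qquad \tilde m_i=m_i+S_ip^*(0),
\]
and
\[
H^L=I+2\nu^2\bar S(H^S)^{-1}\bar S^*+\frac{2\rho\nu^2}n\sum_i\Gamma_i^*\Gamma_i,\qquad
l^L=\frac\nu n\sum_i\big(\Gamma_i^*(\lambda-2\rho\tilde m_i)-\tilde m_i\big).
\]

\begin{theorem}[Exact Stackelberg equilibrium]\label{thm:exact}
Let $n\ge2$ and $T>0$, and assume {\rm(A)} or {\rm(B)}. The game has exactly one $(0,0,0)$-Stackelberg equilibrium. It consists of the map $\btau^*$ of Proposition~\ref{prop:nash}, the map $p^*$ in \eqref{eq:pstar}, and $r^*=(H^L)^{-1}l^L$. In particular, this holds in the uniform market for all parameter values.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:nash} and Lemma~\ref{lem:broker} determine $\btau^*$ and $p^*$ uniquely. Along these responses, $Q^i=Q^{*,i}(p^*(0))+\nu\Gamma_ir$. By \eqref{eq:JL}, the buyer's payoff is a constant plus $\ip{l^L}r-\frac12\ip{H^Lr}r$. Since $(H^S)^{-1}$ is self-adjoint and positive, $H^L\ge I$. So $r^*$ is the unique maximizer.
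\end{proof}

\begin{remark}\label{rem:ball}
The equilibrium outcome is unchanged if both prices are confined to a sufficiently large ball. Let $\tilde p(r)$ be the broker's unique constrained response, and let $\bar Q(p)=\frac1n\sum_iQ^{*,i}(p)$. For a large radius, $\tilde p(0)=p^*(0)$. Adding the broker's optimality inequalities at $r$ and at $0$ gives $\ip r{\bar Q(\tilde p(r))-\bar Q(p^*(0))}\ge0$. The buyer therefore earns at most
\[
\frac{\lambda^2T}{4\rho}+\nu\|r\|\,\|\bar Q(p^*(0))\|-\frac12\|r\|^2.
\]
This excludes all $r$ outside a bounded set that does not depend on the radius. On that set, $\tilde p=p^*$ once the radius is large.
\end{remark}

\subsection{The sharpness of condition (A)}

On a directed cycle, effort returns to a seller after a delay. The broker can exploit this delay with an oscillating price.

\begin{theorem}[Nonexistence below the threshold]\label{thm:ring}
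Fix coefficients for identical sellers and for the leaders, with $2\kappa<a^2$. For every sufficiently large $n$ there is $\alpha>0$ with the following property. On the directed ring whose only nonzero weights are $\alpha_{i,i+1}=\alpha$ (indices modulo $n$), and for every sufficiently large $T$, the game with prices ranging over $\HH_0$ has no $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium for any finite $\epsilon_1,\epsilon_2,\epsilon_3$.
\end{theorem}

\begin{proof}
On the ring, $G_i=G$ and $D_i=D$ do not depend on $i$, and \eqref{eq:phi} gives
\[
f_i(t)=f(t)=\alpha^2e^{-\alpha t}\frac{(\alpha t)^{n-2}}{(n-2)!}.
\]
For a real $x\in C_c^\infty(0,T)$, define a deterministic function $p$ on $\mathbb R$ by
\[
ka\,p(t)=\gamma x(t)-\ddot x(t)+\alpha\dot x(t)-\int_0^\infty f(s)\dot x(t+s)\,ds.
\]
On $[0,T]$ we have $\dot x=K_0^*(-\ddot x)$, and so $k(ap-bx)=(I+D^*K_0^*)(-\ddot x)$. By \eqref{eq:renewal}, $kG^*(ap-bx)=\dot x$. Hence $S_ip=x$ for all $i$. Enlarging the domain of integration to $\mathbb R$ and using Plancherel's theorem, we obtain
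\begin{equation}\label{eq:planch}
\ip{H^Sp}p=\|p+ax\|^2-(a^2-2\kappa)\|x\|^2\le\frac1{2\pi}\int_{\mathbb R}\big(|\Lambda(\omega)|^2-(a^2-2\kappa)\big)|\hat x(\omega)|^2d\omega,
\end{equation}
where
\[
ka\,\Lambda(\omega)=\gamma+ka^2+\omega^2+\ii\omega\alpha\Big(1-(1-\ii\omega/\alpha)^{-(n-1)}\Big).
\]

Choose $\omega_0>0$ with $(\pi\omega_0^2/(ka))^2<a^2-2\kappa$, and set
\[
\zeta=\frac{\gamma+ka^2+\omega_0^2}{\omega_0},\qquad \alpha=\frac{(n-1)\omega_0+\zeta}{2\pi}.
\]
As $n\to\infty$,
\[
-(n-1)\log(1-\ii\omega_0/\alpha)=2\pi\ii-\frac{\ii\zeta+\pi\omega_0}\alpha+O(\alpha^{-2}).
\]
Thus $ka\Lambda(\omega_0)\to\ii\pi\omega_0^2$, and $|\Lambda(\omega_0)|^2<a^2-2\kappa$ for all large $n$. Fix such an $n$.

Take $x(t)=\varphi(t/T)\cos(\omega_0t)$ with $0\ne\varphi\in C_c^\infty(0,1)$. As $T\to\infty$, the probability measure proportional to $|\hat x|^2d\omega$ converges weakly to the uniform measure on $\{\pm\omega_0\}$, and each of its moments stays bounded. The function $|\Lambda|^2$ is even, continuous and of polynomial growth. So \eqref{eq:planch} gives $\ip{H^Sp}p<0$ for all large $T$.

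Finally, let $\btau(\cdot)$ be any map satisfying Definition~\ref{def:eq}(i). By \eqref{eq:regret} and \eqref{eq:Phi2}, it satisfies \eqref{eq:foc} up to a residual of norm at most $C\sqrt{\epsilon_1}$, with $C$ independent of the price. By Lemma~\ref{lem:system}, its qualities stay within a fixed distance of the exact equilibrium qualities. Hence, for every $r$, as the scalar $s$ tends to infinity,
\[
J^S(r,sp,\btau(sp))=-\frac{s^2}2\ip{H^Sp}p+O(s)\longrightarrow+\infty.
\]
Definition~\ref{def:eq}(ii) therefore fails.
\end{proof}

Thus, for identical sellers, an exact equilibrium exists on every network and every horizon if and only if $2\kappa\ge a^2$.

\section{Decentralized Strategies for Followers}\label{sec:dec}

The exact strategy of a seller may depend on the noise of every other seller. We now remove this dependence, while still allowing deviations in all of $\HH$. As is customary in decentralized LQ control, we separate the responses to the different noises.

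\subsection{Approximate Nash equilibrium on networks}

For $j\ge1$, let $\HH_j$ be the closed subspace of processes
\begin{equation}\label{eq:kernel}
x_t=\int_0^th_s(t-s)\,dW^j_s,\qquad \|x\|^2=\int_0^T\|h_s\|_{L^2(0,T-s)}^2\,ds,
\end{equation}
with a deterministic kernel $h$. Let $\Pi_j$ be the orthogonal projection onto $\HH_j$. The spaces $\HH_0,\ldots,\HH_n$ are mutually orthogonal.

By the stochastic Fubini theorem, a convolution acts on \eqref{eq:kernel} by applying the same convolution to each $h_s\in L^2(0,T-s)$. Its adjoint acts by applying the adjoint in $L^2(0,T-s)$. Hence both commute with $\Pi_j$. By \eqref{eq:Phi2}, the nonnegative form $\Phi_i$ is the sum of its values on the components in $\HH_0,\ldots,\HH_n$ and in their common orthogonal complement.

Given $v^j\in\HH_j$ for $j=1,\ldots,n$, define
\[
X^{ij}_t=(G_{ij}v^j)_t+\sigma_j\int_0^tP_{ij}(t-s)\,dW_s^j,\qquad
\mathcal E_i(v)=\frac{b_i}2\Big(\Phi_i(X^{ii},v^i)+\sum_{j\ne i}\Phi_i(X^{ij},0)\Big).
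\]

\begin{lemma}\label{lem:split}
\begin{itemize}
\item[(i)] For every price $p$ and every decentralized profile $\btau$, we have $\cR_i(p,\btau)\ge\mathcal E_i(v)$, where $v^j=\Pi_ju^j$.
\item[(ii)] Assume {\rm(A)} or {\rm(B)}. Fix $v^j\in\HH_j$ for each $j$, and put
\begin{equation}\label{eq:dec}
\hat\tau^i(p)=\Pi_0\tau^{*,i}(p)+v^i/\beta_i.
\end{equation}
With $r^*$ and $p^*$ from Theorem~\ref{thm:exact}, the triple $(r^*,p^*,\hat\btau)$ is a decentralized $(\max_i\mathcal E_i(v),0,0)$-Stackelberg equilibrium.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $j\ge1$. By independence, $\Pi_jp=0$ and $\Pi_ju^i=0$ for $i\ne j$. Thus $\Pi_jQ^i=X^{ij}$ by \eqref{eq:Qlin}. Now keep only the components in $\HH_1,\ldots,\HH_n$ in \eqref{eq:regret}.

(ii) Under \eqref{eq:dec}, $Q^i=\Pi_0Q^{*,i}(p)+\sum_jX^{ij}$. Projecting \eqref{eq:foc} onto $\HH_0$ shows that this component contributes nothing to \eqref{eq:regret}. So $\cR_i(p,\hat\btau(p))=\mathcal E_i(v)$.

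The profiles $\hat\btau(p)$ and $\btau^*(p)$ give the same $\Pi_0Q^i$. Under each of them, $(I-\Pi_0)Q^i$ does not depend on $p$. The payoffs of each leader under the two response maps therefore differ by a constant independent of $(r,p)$. Hence $p^*$ and $r^*$ remain exactly optimal.
\end{proof}

\begin{theorem}[Decentralized equilibrium on networks]\label{thm:dec}
Assume {\rm(A)} or {\rm(B)}, and put $\delta=\max_i\sum_j\alpha_{ij}^2$. There is a decentralized $(\epsilon_1,0,0)$-Stackelberg equilibrium with
\[
\epsilon_1\le\frac12\Big(\max_ib_i\Big)\Big(\max_j\frac{\sigma_j^2}{\sqrt{\gamma_j}}\Big)T^3\delta.
\]
\end{theorem}

\begin{proof}
Let $v^j\in\HH_j$ minimize $\|X^{jj}\|^2+\gamma_j^{-1}\|v^j\|^2$, so that $\Phi_j(X^{jj},v^j)=0$. The elimination in the proof of Lemma~\ref{lem:renewal} gives
\[
X^{ij}=\phi_{ij}*X^{jj}\quad(i\ne j),\qquad dX^{jj}_t=(v^j-D_jX^{jj})_t\,dt+\sigma_j\,dW^j_t.
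\]
To bound the minimum, let $X\in\HH_j$ solve the last equation under the feedback $-\sqrt{\gamma_j}X$. Its cost is $2\|X\|^2$. It\^o's formula and $\ip X{D_jX}\ge0$ give $2\sqrt{\gamma_j}\|X\|^2\le\sigma_j^2T$. So the minimizer satisfies $\|X^{jj}\|^2\le\sigma_j^2T/\sqrt{\gamma_j}$.

The matrix $e^{t\cA^{(j)}}$ contains the transition probabilities of the chain killed at $j$, so $\phi_{ij}(t)\le\sum_lP_{il}(t)\alpha_{lj}$. Jensen's inequality gives $\sum_{j\ne i}\phi_{ij}(t)^2\le\delta$. Consequently,
\[
\sum_{j\ne i}\|X^{ij}\|^2\le\sum_{j\ne i}\Big(T\int_0^T\phi_{ij}^2\,dt\Big)\|X^{jj}\|^2\le T^3\delta\max_j\frac{\sigma_j^2}{\sqrt{\gamma_j}}.
\]
Since $\Phi_i(x,0)\le\|x\|^2$, Lemma~\ref{lem:split}(ii) completes the proof.
\end{proof}

For example, if each seller reverts at rate $\alpha$ to the average of at least $d$ others, then $\delta\le\alpha^2/d$. No convergence of the networks to a limit is required.

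\subsection{The optimal error in the uniform market}

Consider the uniform market with $\sigma>0$, and put
\[
\mu=\sqrt{\alpha^2+\gamma},\qquad \ell=\frac{\alpha\gamma}{\mu^2\sqrt n},\qquad E_{n,T}=\frac{c\sigma^2}{\beta^2}\log\cosh(\ell T).
\]

\begin{theorem}[Optimal decentralized error]\label{thm:law}
There is a constant $C$, depending only on $\alpha,\beta,b,c,\sigma$, such that the following hold in the uniform market for all $n\ge2$ and $T>0$.
\begin{itemize}
\item[(i)] The strategies \eqref{eq:dec} with
\begin{equation}\label{eq:vopt}
v^j_t=-\sigma\int_0^t\left(\frac{\gamma\sinh(\mu(T-t))}{\mu\cosh(\mu(T-s))+\alpha\sinh(\mu(T-s))}+\frac{\alpha\ell}\mu\,\frac{\sinh(\ell(T-t))}{\cosh(\ell(T-s))}\right)dW^j_s
\end{equation}
give a decentralized $(\epsilon_1,0,0)$-Stackelberg equilibrium with $\epsilon_1\le E_{n,T}+CT/n$.
\item[(ii)] For every price $p$ and every decentralized profile $\btau$,
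\[
\max_i\cR_i(p,\btau)\ge E_{n,T}-CT/n.
\]
\item[(iii)] For every price $p$, the mean field profile $\btau$ of \cite{BYW25} satisfies
\[
\max_i\cR_i(p,\btau)\ge\frac{c\sigma^2}{2\beta^2}(\ell T)^2-CT/n.
\]
\end{itemize}
\end{theorem}

The proof reduces to the response to one shock with time $R$ remaining. For $h\in L^2(0,R)$, define $z$, $M$ and $N$ by
\begin{equation}\label{eq:zMN}
\dot z=-\alpha z+h,\quad z(0)=1,\qquad M=\alpha K_0z,\qquad N=z+M=1+K_0h.
\end{equation}
Let $\Phi$ be the form \eqref{eq:Phi} on $L^2(0,R)$, with parameter $\gamma$ and operator $G=(I+\frac\alpha nK_0)K_\alpha$. Put
\[
V_R(h)=\Phi\Big(z+\frac Mn,h\Big)+\frac{n-1}{n^2}\,\Phi(M,0),\qquad \cC(h)=\|z\|^2+\gamma^{-1}\|h\|^2.
\]
The Euler--Lagrange conditions for the strictly convex functional $\cC$ are $\ddot z=\mu^2z$ and $h(R)=0$. Its minimizer is therefore
\begin{equation}\label{eq:hcirc}
h_R^\circ(t)=-\frac{\gamma\sinh(\mu(R-t))}{\mu\cosh(\mu R)+\alpha\sinh(\mu R)}.
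\end{equation}
Finally, set
\[
\theta=\frac\alpha\mu,\qquad \psi_R(t)=\theta\,\frac{\cosh(\ell(R-t))}{\cosh(\ell R)},\qquad h_R^*=h_R^\circ+\dot\psi_R.
\]
The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:shock}
There is $C$, depending only on $\alpha$ and $\gamma$, such that for all $n\ge2$, $R>0$ and $h\in L^2(0,R)$,
\[
V_R(h_R^*)-\frac Cn\le\frac\ell\gamma\tanh(\ell R)\le V_R(h)+\frac Cn,\qquad V_R(h_R^\circ)\ge\frac{\ell^2R}\gamma-\frac Cn.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
In the uniform market, $P_{ij}(t)=1_{\{i=j\}}e^{-\alpha t}+(1-e^{-\alpha t})/n$. Suppose $v^j$ has kernel $\sigma h_s^j$. Then $X^{jj}$ has kernel $\sigma(z+M/n)$, and $X^{ij}$ has kernel $\sigma M/n$ for $i\ne j$. Here $z$ and $M$ are given by \eqref{eq:zMN} with $h=h_s^j$ and $R=T-s$. By \eqref{eq:Phi2} and \eqref{eq:kernel},
\begin{equation}\label{eq:average}
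\frac1n\sum_i\mathcal E_i(v)=\frac{b\sigma^2}{2n}\sum_j\int_0^TV_{T-s}(h_s^j)\,ds.
\end{equation}
Since $b/(2\gamma)=c/\beta^2$, we also have
\[
\frac{b\sigma^2}2\int_0^T\frac\ell\gamma\tanh(\ell R)\,dR=E_{n,T}.
\]
Part (ii) now follows from Lemmas~\ref{lem:split}(i) and~\ref{lem:shock}.

The process \eqref{eq:vopt} corresponds to $h_s^j=h_{T-s}^*$ for every $j$. All the $\mathcal E_i(v)$ then equal \eqref{eq:average}, and (i) follows from Lemmas~\ref{lem:split}(ii) and~\ref{lem:shock}.

The mean field strategy of seller $j$ maximizes her payoff when the market average in her drift is replaced by a process in $\HH_0$. The $\HH_j$-component of that problem is to minimize $\int_0^T\cC(h_s^j)\,ds$. Hence $h_s^j=h_{T-s}^\circ$, and (iii) follows from Lemma~\ref{lem:split}(i) and the last bound in Lemma~\ref{lem:shock}.
\end{proof}

Since $\log\cosh x$ is comparable to $\min\{x^2,x\}$ for $x>0$, the least decentralized error equals
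\[
E_{n,T}\big(1+O(T^{-1}+n^{-1/2})\big).
\]
This determines the leading constant whenever both $n$ and $T$ tend to infinity, at any relative speed. For fixed $T$, part (i) gives $\epsilon_1=O(1/n)$ with $\epsilon_2=\epsilon_3=0$.

The two terms in \eqref{eq:vopt} have different roles. The first is the mean field response. It leaves a fraction of about $\theta$ of each private shock permanently in the market, and these remainders accumulate. The second term withdraws the remainder over a time of order $\sqrt n$.

The lower bound (ii) covers nonlinear and asymmetric profiles. It relies on the information pattern and the open-loop deviations of Definition~\ref{def:eq}. It does not cover strategies that also observe the realized quality $Q^i$, which carries information about the other sellers.

\appendix
\section{Proof of the Auxiliary Result}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:shock}]
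Unmarked norms are those of $L^2(0,R)$, and $C$ depends only on $\alpha$ and $\gamma$. Put $A=\alpha^{-2}+\gamma^{-1}$ and $B=\gamma/\mu^2$. Then $A\theta^2=1/\gamma$ and $B/n=A\ell^2$. Solving $\ddot\psi=\ell^2\psi$ with $\dot\psi(R)=0$ gives
\begin{equation}\label{eq:scalar}
\min_{\psi(0)=\theta}\Big\{A\|\dot\psi\|^2+\frac Bn\|\psi\|^2\Big\}=\frac\ell\gamma\tanh(\ell R),
\end{equation}
with minimizer $\psi_R$. From \eqref{eq:zMN},
\begin{equation}\label{eq:MN}
M=\alpha K_\alpha N,\qquad 2\ip zM=M(R)^2/\alpha.
\end{equation}
In particular, $\|M\|_{L^q}\le\|N\|_{L^q}$ for $q=1,2,\infty$.

Let $z^\circ,M^\circ,N^\circ$ correspond to $h^\circ=h_R^\circ$. Explicitly,
\begin{align*}
z^\circ(t)&=\frac{\mu\cosh(\mu(R-t))+\alpha\sinh(\mu(R-t))}{\mu\cosh(\mu R)+\alpha\sinh(\mu R)},\\
\theta-M^\circ(t)&=\theta\,\frac{(\mu-\alpha)e^{-\mu R}+\mu\sinh(\mu(R-t))+\alpha\cosh(\mu(R-t))}{\mu\cosh(\mu R)+\alpha\sinh(\mu R)}.
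\end{align*}
Hence
\begin{equation}\label{eq:decay}
|z^\circ(t)|+|M^\circ(t)-\theta|+|N^\circ(t)-\theta|\le Ce^{-\mu t},\qquad 0\le t\le R.
\end{equation}
Let $\Delta=\cC(h)-\cC(h^\circ)$. By optimality of $h^\circ$, we have $\Delta=\|z-z^\circ\|^2+\gamma^{-1}\|h-h^\circ\|^2$. Since $z-z^\circ=K_\alpha(h-h^\circ)$,
\begin{equation}\label{eq:Delta}
A\alpha^2\|z-z^\circ\|^2\le\Delta\le A\|h-h^\circ\|^2.
\end{equation}

\medskip\noindent\emph{Step 1: the seller who receives the shock.}
By \eqref{eq:MN},
\[
\cC_n(h):=\Big\|z+\frac Mn\Big\|^2+\frac{\|h\|^2}\gamma=\cC(h)+\frac{M(R)^2}{n\alpha}+\frac{\|M\|^2}{n^2}.
\]
Thus $\min\cC_n\ge\cC(h^\circ)$. For an upper bound, test with $h=h^\circ+\dot\psi$, where $\psi(t)=\theta e^{-t/n}$. Then $N=\psi+N^\circ-\theta$, so $|M(R)|\le C$ and $\|M\|^2\le Cn$. Also $\Delta\le C/n$ by \eqref{eq:Delta}. Hence $\min\cC_n\le\cC(h^\circ)+C/n$. Since $\Phi(z+M/n,h)=\cC_n(h)-\min\cC_n$, every $h$ satisfies
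\begin{equation}\label{eq:own}
-\frac Cn\le\Phi\Big(z+\frac Mn,h\Big)-\Big(\Delta+\frac{M(R)^2}{n\alpha}+\frac{\|M\|^2}{n^2}\Big)\le0.
\end{equation}

\medskip\noindent\emph{Step 2: the other sellers.}
We claim that
\begin{equation}\label{eq:others}
B\|M\|^2-\|z\|^2-\frac{M(R)^2}\alpha\le\Phi(M,0)\le B\|M\|^2+\frac\alpha n\|M\|_{L^1}^2.
\end{equation}
Let $U=(I+\frac\alpha nK_0)^{-1}=I-\frac\alpha nK_{\alpha/n}$. Then $GU=UG=K_\alpha$, and $\|U\|\le1$ by \eqref{eq:acc}.

For the lower bound, take $\tilde u=-B\alpha UN$ in \eqref{eq:Phi}. Then $G\tilde u=-BM$. Since $B^2\alpha^2/\gamma=B(1-B)$,
\[
\Phi(M,0)\ge(2B-B^2)\|M\|^2-B(1-B)\|N\|^2.
\]
Substitute $\|N\|^2=\|M\|^2+\|z\|^2+M(R)^2/\alpha$ and use $B(1-B)\le1$.

For the upper bound, put $y=(1-B)U^*M$. Then $\|y\|\le(1-B)\|M\|$ and $\|G^*y\|\le(1-B)\|M\|/\alpha$. Note that $(1-B)(1+\gamma/\alpha^2)=1$. For every $\tilde u$, completing squares gives
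\begin{align*}
\|M+G\tilde u\|^2+\gamma^{-1}\|\tilde u\|^2&\ge2\ip yM-\|y\|^2-\gamma\|G^*y\|^2\\
&\ge(1-B)\Big(\|M\|^2-\frac{2\alpha}n\ip M{K_{\alpha/n}M}\Big).
\end{align*}
Since $2|\ip M{K_{\alpha/n}M}|\le\|M\|_{L^1}^2$, this proves \eqref{eq:others}.

\medskip\noindent\emph{Step 3: the lower bounds.}
Combine \eqref{eq:own} with $\|M\|^2\ge\Phi(M,0)$, and then use \eqref{eq:others}:
\[
V_R(h)\ge\Delta+\frac{M(R)^2}{n\alpha}+\frac{\Phi(M,0)}n-\frac Cn\ge\Delta+\frac Bn\|M\|^2-\frac{\|z\|^2+C}n.
\]
Here $\|z\|^2\le2\Delta+C$ by \eqref{eq:decay}. Now put $\psi=\theta+M-M^\circ$. Then $\psi(0)=\theta$, and $A\|\dot\psi\|^2\le\Delta$ by \eqref{eq:Delta}. Since $|\psi(t)|\le\theta+\sqrt t\,\|\dot\psi\|$, the bound \eqref{eq:decay} gives
\[
\|M\|^2\ge\|\psi\|^2-2\ip\psi{\theta-M^\circ}\ge\|\psi\|^2-C(1+\Delta).
\]
So there is a constant $C_0$, depending only on $\alpha$ and $\gamma$, such that
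\begin{equation}\label{eq:lower}
V_R(h)\ge\Big(1-\frac{C_0}n\Big)\Delta+\frac Bn\|\psi\|^2-\frac{C_0}n.
\end{equation}
If $n>C_0$, then \eqref{eq:scalar} and $\ell\le\alpha$ yield
\[
V_R(h)\ge\Big(1-\frac{C_0}n\Big)\frac\ell\gamma\tanh(\ell R)-\frac{C_0}n\ge\frac\ell\gamma\tanh(\ell R)-\frac Cn.
\]
If $n\le C_0$, the final bound holds with a larger $C$ because $V_R\ge0$. For $h=h^\circ$ we have $\Delta=0$ and $\psi\equiv\theta$, so \eqref{eq:lower} gives $V_R(h^\circ)\ge\ell^2R/\gamma-C_0/n$.

\medskip\noindent\emph{Step 4: the upper bound.}
For $h=h_R^*$ we have $N=\psi_R+N^\circ-\theta$ and $\Delta\le A\|\dot\psi_R\|^2$. Also $0\le\psi_R\le\theta$ and $\|\psi_R\|_{L^1}\le\theta/\ell\le C\sqrt n$. By \eqref{eq:MN} and \eqref{eq:decay},
\[
|M(R)|\le C,\qquad \|M\|_{L^1}^2\le Cn,\qquad \|M\|^2\le\|\psi_R\|^2+C\le C\sqrt n.
\]
The upper bounds in \eqref{eq:own} and \eqref{eq:others}, followed by \eqref{eq:scalar}, give
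\[
V_R(h_R^*)\le A\|\dot\psi_R\|^2+\frac Bn\|\psi_R\|^2+\frac Cn=\frac\ell\gamma\tanh(\ell R)+\frac Cn.\qedhere
\]
\end{proof}

\end{document}
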